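\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\JT}{\mathrm{JT}}
\newcommand{\OV}{\mathrm{OV}}
\newcommand{\sw}{\mathsf{X}}
\newcommand{\ket}[1]{|#1\rangle}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{definition}[theorem]{\bf Definition}
\newtheorem{proposition}[theorem]{\bf Proposition}
\newtheorem{corollary}[theorem]{\bf Corollary}

\begin{document}
\title{Undecidability of Linear Inequalities for Quantum Purities and Tsallis Entropies of Computable Index $1<q\le 2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Jensen-Tsallis $q$-difference is a mutual entropy, and its basic bounds are linear inequalities among Tsallis entropies. For classical random variables and $q=2$, a finite test decides every such inequality. This paper shows that there is no test for quantum states. For each computable $q\in(1,2]$, it is undecidable whether a linear inequality with integer coefficients, among the Tsallis entropies of the marginals of a state, holds in all finite dimensions. The number of parties is part of the input. The proof turns the extrema of Jensen-Tsallis differences into constraints that encode a nonlocal game, and applies the theorem $\mathrm{MIP}^*=\mathrm{RE}$. It follows that the shadow inequalities for purities have no computably enumerable completion, and that it is undecidable whether a linear combination of partial traces is a positive map in all dimensions.
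\end{abstract}

\section{Introduction}
The entropies of Havrda-Charv\'at, Dar\'oczy and Tsallis \cite{HC,Dar,Tsa} are not additive, which raises the question of which laws of information theory they obey. Furuichi established the basic Shannon inequalities for $q\ge1$ \cite{Fur}. Martins, Aguiar and Figueiredo introduced the \emph{Jensen-Tsallis $q$-difference} (JTqD) $T_q^\pi$, identified it with the Tsallis mutual entropy, and determined its extrema, obtaining $0\le T^\pi_q\le S_q(\pi)$ for $q\ge1$ \cite{MAF}. The range $q\le2$ is the one in which the JTqD is convex in each argument and yields positive definite kernels \cite{MAF,JMLR}. Its endpoint, the \emph{linear difference} $T_2$, is the simplest member of the family.

Jensen-type differences extend to density matrices \cite{BH}, where much less is known about the corresponding laws. For $0<q<1$, the entropies of the marginals are constrained only by nonnegativity \cite{LMW}. For $q>1$, subadditivity holds \cite{Aud}, but strong subadditivity fails \cite{PV}. The case $q=2$ has received the most attention, because inequalities among the purities $\Tr\rho_A^2$ give bounds on quantum codes and on entanglement. The main known family is that of the shadow inequalities of Rains \cite{Rains}; see also \cite{Hall,AHK}. It was recently shown that the previously known inequalities are complete for two parties but not for three, where new ones were found \cite{Three}.

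We show that no effective description exists for an arbitrary number of parties. The contributions are the following.
\begin{itemize}
\item For every computable $q\in(1,2]$, validity of linear inequalities among quantum Tsallis entropies, over all finite dimensions, is complete for the complement of the halting problem (Theorem~\ref{th:main}). This includes $q=2$, where the classical problem is decidable.
\item For these $q$, no sound and mechanically checkable proof system derives all valid inequalities. For rational $q$ in this range, the dimension of a smallest counterexample has no computable bound.
\item Positivity in all dimensions of a rational linear combination of partial traces is undecidable.
\end{itemize}

The closest undecidability results concern classical Shannon entropy, for conditional inequalities \cite{Li} and, very recently, unconditional ones \cite{Bag1,Bag2}, and \emph{polynomial} inequalities in the power sums of a matrix \cite{DS}. We do not use them. Our source of undecidability is $\mathrm{MIP}^*=\mathrm{RE}$ \cite{MIP}. The encoding of a game by positive semidefinite matrices in Section~\ref{sec:mix} follows, for $q=2$, the conic formulations of \cite{LP,SV}. The main new step is to make an \emph{arbitrary} multipartite state behave like such a family of matrices, using only linear expressions in its entropies.

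Section~\ref{sec:ent} states the problem and the main theorem. Section~\ref{sec:mix} studies Jensen-Tsallis differences of matrices. Sections~\ref{sec:less} and~\ref{sec:two} treat $q<2$ and $q=2$, respectively. Section~\ref{sec:cons} completes the proof and derives the consequences, and Section~\ref{sec:end} concludes. The results quoted from the literature are stated in the Appendix as (R1)--(R3).

\section{Nonextensive Entropies of Quantum States}\label{sec:ent}
\subsection{Tsallis Entropies and $q$-Differences}
Throughout, $q\in(1,2]$ is a fixed computable real number, $s:=q-1$, and Hilbert spaces are finite dimensional. The Schatten $p$-norm is $\|\cdot\|_p$, and $[n]:=\{1,\dots,n\}$. The Tsallis entropy of a density matrix is
\[
S_q(\rho):=\frac{1-\Tr\rho^q}{q-1}.
\]
We write $\rho_A$ for the marginal of $\rho$ on a set $A$ of parties. The mutual entropy of a bipartite state is $I_q(\rho):=S_q(\rho_1)+S_q(\rho_2)-S_q(\rho)$. For the state $\sum_x\pi_x\ket{x}\langle x|\otimes\sigma_x$, it is the JTqD
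\[
T_q^\pi(\sigma_1,\dots,\sigma_m)=S_q\Big(\sum_x\pi_x\sigma_x\Big)-\sum_x\pi_x^q\,S_q(\sigma_x).
\]

\subsection{Linear Inequalities}
\begin{definition}
A \emph{linear $q$-inequality} consists of a number $n$ and integers $(a_A)_{A\subseteq[n]}$. It is \emph{valid} if $\sum_Aa_AS_q(\rho_A)\ge0$ for every density matrix $\rho$ on $\mathbb{C}^{d_1}\otimes\dots\otimes\mathbb{C}^{d_n}$ and all $d_1,\dots,d_n$.
\end{definition}

For classical variables and $q=2$, the question is elementary. If $X'$ is an independent copy of $X=(X_1,\dots,X_n)$, then $S_2(X_A)$ is the probability that $A$ meets the set $\{i:X_i\ne X_i'\}$. Hence the inequality holds whenever $\sum_{A:A\cap D\ne\emptyset}a_A\ge0$ for all $D\subseteq[n]$. This condition is also necessary: let the variables in $D$ be one common fair bit, and the others constant.

\begin{theorem}\label{th:main}
Let $q\in(1,2]$ be computable. From a Turing machine $\mathcal M$ one can compute a linear $q$-inequality that is valid if and only if $\mathcal M$ does not halt. The set of valid linear $q$-inequalities is $\Pi^0_1$-complete.
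\end{theorem}

\subsection{Denormalization}
It is convenient to work with unnormalized pure states. Let $V$ be a finite set of parties, let $\psi\in\bigotimes_{v\in V}\mathcal H_v$, and let $\psi_A$ be the marginal of $\ket\psi\langle\psi|$ on $A$. Regard $\psi$ as a matrix with rows indexed by the parties in $A$ and columns by the others, and let $\|\psi\|_A$ be its Schatten $2q$-norm. Put
\[
F(A):=\Tr\psi_A^q=\|\psi\|_A^{2q}.
\]
Then $F(A)=F(V\setminus A)\le F(\emptyset)=\|\psi\|^{2q}$. A projection acting on one side of the cut does not increase $\|\cdot\|_A$. A tensor factor that is a maximally entangled state of rank $r$ across the cut multiplies $F(A)$ by $r^{-s}$.

A \emph{form} is an expression $\cL=\sum_{A\subseteq V}c_AF(A)$ with rational coefficients. It is \emph{nonnegative} if $\cL(\psi)\ge0$ for all $\psi$ in all dimensions; by homogeneity, unit vectors suffice. A nonnegative form is an entropy inequality with a constant term. The next proposition removes that term.

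\begin{proposition}\label{pr:hom}
From a form $\cL$ one can compute a linear $q$-inequality that is valid if and only if $\cL$ is nonnegative.
\end{proposition}
\begin{IEEEproof}
Let $\gamma:=\sum|c_A|$, which we may assume positive. Add two parties $E,E'$, choose an integer $\kappa\ge2400\gamma/s$, and set
\[
\mathcal G:=\sum_{A\subseteq V}c_A\big[F(A)-F(A\cup\{E\})\big],\qquad
\cL':=\mathcal G+\kappa\big[F(\emptyset)-F(\{E,E'\})\big].
\]
The coefficients of $\cL'$ sum to zero, so on unit vectors $\cL'/s$ is a rational linear combination of Tsallis entropies. Replace each set containing $E'$ by its complement, regard $E'$ as a purifying system, and clear denominators. The resulting linear $q$-inequality is valid exactly when $\cL'$ is nonnegative.

Let $\cL_0:=F(\emptyset)-F(\{E\})$, a nonnegative form on $\{E,E'\}$. For unit vectors $\psi$ on $V$ and $\varphi$ on $\{E,E'\}$,
\[
\cL'(\psi\otimes\varphi)=\mathcal G(\psi\otimes\varphi)=\cL(\psi)\,\cL_0(\varphi).
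\]
Taking $\varphi$ entangled shows that $\cL$ is nonnegative if $\cL'$ is.

Conversely, let $\cL$ be nonnegative. The gradient of $F(A)$ for the real inner product is $2q(\psi_A^s\otimes1)\psi$. It is $48$-Lipschitz on the ball of radius $2$. Indeed, it is obtained by applying $x\mapsto2q\,x|x|^{2s}$ to the Hermitian dilation of the matrix $\psi$, and a scalar Lipschitz constant is also a Lipschitz constant on Hermitian matrices in the norm $\|\cdot\|_2$. Evaluating $\cL$ at $\psi-\nabla\cL(\psi)/(48\gamma)$ gives the usual gradient bound for nonnegative functions (Glaeser's inequality), and the same applies to $\cL_0$:
\[
\|\nabla\cL(\psi)\|^2\le96\gamma\,\cL(\psi),\qquad\|\nabla\cL_0(\varphi)\|^2\le192\,\cL_0(\varphi).
\]
At $\Psi_0=\psi\otimes\varphi$ we have $\nabla\mathcal G=\nabla\cL\otimes\nabla\cL_0/(2q)$, so $\|\nabla\mathcal G(\Psi_0)\|^2\le4608\gamma\,\mathcal G(\Psi_0)$.

Now let $\Psi$ be any unit vector. Let $\sqrt\lambda\,\Psi_0$ be the largest term of its Schmidt decomposition between $V$ and $\{E,E'\}$, and put $h:=\|\Psi-\Psi_0\|$. Then
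\[
1-F(\{E,E'\})\ge1-\lambda^s\ge s(1-\lambda)\ge sh^2/2,
\]
while Taylor's formula gives
\[
\mathcal G(\Psi)\ge\mathcal G(\Psi_0)-\|\nabla\mathcal G(\Psi_0)\|\,h-48\gamma h^2\ge-1200\gamma h^2 .
\]
Therefore $\cL'(\Psi)\ge0$.
\end{IEEEproof}

\section{Jensen-Tsallis Differences of Matrices}\label{sec:mix}
\subsection{Stability of the Extrema}
For positive semidefinite $\rho,\sigma$, define
\[
\JT(\rho,\sigma):=\frac{\Tr\rho^q+\Tr\sigma^q}{2}-\Tr\Big(\frac{\rho+\sigma}2\Big)^q,\qquad
\OV(\rho,\sigma):=\Tr(\rho+\sigma)^q-\Tr\rho^q-\Tr\sigma^q .
\]
The first is $s$ times the Jensen-Tsallis divergence. The second measures the distance of the JTqD from its upper bound: for states $\sigma_1,\sigma_2$,
\[
\OV(\pi_1\sigma_1,\pi_2\sigma_2)=s\,[S_q(\pi)-T_q^\pi(\sigma_1,\sigma_2)].
\]

\begin{proposition}\label{pr:stab}
If $\|\rho+\sigma\|_q\le1$, then
\[
s\|\rho-\sigma\|_q^2\le8\,\JT(\rho,\sigma),\qquad s\|\rho^{1/2}\sigma^{1/2}\|_q^2\le2\,\OV(\rho,\sigma).
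\]
\end{proposition}
\begin{IEEEproof}
The function $x^{2/q}$ is increasing and $2$-Lipschitz on $[0,1]$. Hence, if $\|X\pm Y\|_q\le1$, (R2) gives
\[
s\|Y\|_q^2\le\|X+Y\|_q^q+\|X-Y\|_q^q-2\|X\|_q^q.
\]
For the first claim, take $X=(\rho+\sigma)/2$ and $Y=(\rho-\sigma)/2$. For the second, take
\[
X=\begin{pmatrix}\rho&0\\0&\sigma\end{pmatrix},\qquad
Y=\begin{pmatrix}0&\rho^{1/2}\sigma^{1/2}\\ \sigma^{1/2}\rho^{1/2}&0\end{pmatrix},
\]
and note that $X\pm Y$ have the same nonzero eigenvalues as $\rho+\sigma$.
\end{IEEEproof}

We also need stability at the lower bound $I_q\ge0$. Given a state, choose for each party $v$ an eigenbasis of its marginal, with the label $0$ on a largest eigenvalue. All other eigenvalues are then at most $1/2$. Let $Q_v:=1-\ket0\langle0|$. We say that $v$ is \emph{excited} on the range of $Q_v$. The following is a quantitative version of the subadditivity proved in \cite{Aud}.

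\begin{proposition}\label{pr:sub}
Every bipartite state satisfies $I_q(\rho)\ge\frac s8\Tr[\rho\,(Q_1\otimes Q_2)]$.
\end{proposition}
\begin{IEEEproof}
Let $p(x,y)=\pi_xp_x(y)$ be the diagonal of $\rho$ in the product eigenbasis, and $\bar p:=\sum_x\pi_xp_x$. The spectra of the marginals are $\pi$ and $\bar p$, and $\Tr\rho^q\ge\sum p(x,y)^q$. Splitting the classical JTqD as in \cite{MAF}, we get
\[
I_q(\rho)\ge\Big[S_q(\bar p)-\sum_x\pi_xS_q(p_x)\Big]+\sum_x(\pi_x-\pi_x^q)\,S_q(p_x).
\]
The second derivative of $(z-z^q)/s$ is at most $-1$ on $(0,1]$, so the bracket is at least $\frac12\sum_x\pi_x\|p_x-\bar p\|^2$. From $1-z^s\ge s(1-z)$ we obtain $S_q(p_x)\ge1-\|p_x\|^2$, and $\pi_x-\pi_x^q\ge s\pi_x/2$ for $x\neq0$. Thus
\[
I_q(\rho)\ge\frac s2\sum_{x\ne0}\pi_x\big(\|p_x-\bar p\|^2+1-\|p_x\|^2\big)
=\frac s2\sum_{x\ne0}\sum_yp(x,y)\|\delta_y-\bar p\|^2 ,
\]
where $\delta_y$ is the point mass at $y$. Finally, $\|\delta_y-\bar p\|^2\ge1/4$ for $y\ne0$.
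\end{IEEEproof}

\subsection{Inequalities for Entropies of Mixtures}
For positive semidefinite matrices $\rho_1,\dots,\rho_N$ of a common size and $B\subseteq[N]$, let
\[
\Phi(B):=\Tr\Big(\sum_{i\in B}\rho_i\Big)^q,\qquad W:=\Phi([N]).
\]
Note that $0\le\Phi(B)\le W$.

\begin{proposition}\label{pr:mix}
From a Turing machine $\mathcal M$ one can compute $N$ and a rational combination $\Lambda=\sum_{B\subseteq[N]}c_B\Phi(B)$ such that:
\begin{enumerate}
\item[(i)] if $\mathcal M$ does not halt, then $\Lambda\ge W$ for all $\rho_1,\dots,\rho_N$;
\item[(ii)] if $\mathcal M$ halts, then $\Lambda\le-W<0$ for some $\rho_1,\dots,\rho_N$;
\item[(iii)] if $q=2$ and only one $\rho_i$ is nonzero, then $\Lambda\ge0$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
Take the game in (R1), and index the matrices by the pairs $(x,a)$ of a question and an answer. Say that $(x,a)$ and $(y,b)$ \emph{conflict} if $x=y$ and $a\ne b$, or if $(x,y,a,b)$ is rejected. With $K_x:=\sum_a\rho_{xa}$, set
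\[
\Delta:=\sum_{x\ne y}\JT(K_x,K_y)+\sum_{\text{conflicting pairs}}\OV(\rho_{xa},\rho_{yb}).
\]
This is a combination of the $\Phi(B)$ with computable coefficients, and each summand is nonnegative. If $\mathcal M$ halts, the projections in (R1) give $\Delta=0<W$.

We claim that one can compute a rational $\eta\in(0,1/4]$ such that $\Delta\ge\eta W$ always holds if $\mathcal M$ does not halt. Suppose that $W=1$ and $\Delta\le\eta$. Call a quantity \emph{small} if it is at most $C\eta^c$, with $C,c>0$ computable from the game and independent of the size of the matrices. By Proposition~\ref{pr:stab}, all $\|K_x-K_y\|_q$ are small, and so is $\|\rho_{xa}^{1/2}\rho_{yb}^{1/2}\|_q$ for conflicting pairs.

Fix a question $x_0$ and let $K:=K_{x_0}+\sum_y|K_y-K_{x_0}|$. Then $K\ge K_x$ and $\|K-K_x\|_q$ is small for every $x$. Moreover, $\|K\|_q$ is at least the reciprocal of the number of questions. For each $x$, add $K-K_x$ to one of the $\rho_{xa}$, so that $\sum_a\rho_{xa}=K$. By (R3), this changes $\rho_{xa}^{1/2}$ by a small amount in the norm $\|\cdot\|_{2q}$. By H\"older's inequality, the conflicting products remain small.

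On the support of $K$, the matrices $K^{-1/2}\rho_{xa}K^{-1/2}$ form a measurement for each $x$. Dilate these to projective measurements $(P_{xa})_a$ on one larger space (Naimark's theorem), and extend $K$ by zero. Then $\rho_{xa}=K^{1/2}P_{xa}K^{1/2}$. By polar decomposition,
\[
\|P_{xa}KP_{yb}\|_q\le\|\rho_{xa}^{1/2}\rho_{yb}^{1/2}\|_q,
\]
which is small for conflicting pairs.

Fix a rejected $(x,y,a,b)$. Put $K':=\sum_{a'}P_{xa'}KP_{xa'}$ and $D:=P_{xa}K'\ge0$. Then $\|K-K'\|_q$ is small, and hence so is $\|DP_{yb}\|_q$. It follows that
\[
\|P_{xa}K'^{\,q/2}P_{yb}\|_2^2=\Tr(D^qP_{yb})\le\|D\|_q^{s}\,\|DP_{yb}\|_q
\]
is small. By (R3), $\|K^{q/2}-K'^{\,q/2}\|_2^2\le\|K-K'\|_q^q$. Therefore $\|P_{xa}K^{q/2}P_{yb}\|_2$ is small.

Regard $K^{q/2}$, normalized, as a bipartite state on which the players act by left and right multiplication. They answer $(a,b)$ to $(x,y)$ with probability $\|P_{xa}K^{q/2}P_{yb}\|_2^2/\Tr K^q$. Their losing probability is thus small, and it is less than $1/2$ for a computable choice of $\eta$. By (R1), $\mathcal M$ halts. This proves the claim.

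Let $\Lambda$ be a rational approximation of $(4/\eta)\Delta-2W$, with coefficient errors whose absolute values sum to at most $1$. The approximation changes the value by at most $W$, which gives (i) and (ii). In case (iii), $\Delta\ge W/4\ge\eta W$, so $\Lambda\ge W$.
\end{IEEEproof}

\section{The Case $1<q<2$}\label{sec:less}
A state in which at most one of $N$ parties is excited determines $N$ matrices. Proposition~\ref{pr:sub} lets us charge for double excitations. When $q<2$, this charge is negligible on the states that we need.

\begin{proposition}\label{pr:less}
Let $1<q<2$. From $\mathcal M$ one can compute a form that is nonnegative if and only if $\mathcal M$ does not halt.
\end{proposition}
\begin{IEEEproof}
Take $N$ and $c_B$ from Proposition~\ref{pr:mix}, and use the parties $L,R,1,\dots,N$. Put $f(B):=F(\{L\}\cup B)$ and
\[
\Gamma:=\sum_{i<k}\big[F(\emptyset)-F(\{i\})-F(\{k\})+F(\{i,k\})\big],\qquad
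\cL:=\sum_Bc_Bf(B)+\kappa\,[f(\emptyset)+\Gamma],
\]
where the integer $\kappa$ is chosen below.

Let $\psi$ be a unit vector. Write $\psi=\varphi_0+\sum_i\varphi_i+\chi$, where no party of $[N]$ is excited in $\varphi_0$, only $i$ is excited in $\varphi_i$, and at least two are excited in $\chi$. By Proposition~\ref{pr:sub},
\[
\|\chi\|^{2q}\le\|\chi\|^2\le8\Gamma/s^2 .
\]
Let $\rho_i$ be the marginal of $\varphi_i$ on $R$, and fix $B$. The vectors $\varphi_i$ with $i\in B$ have orthogonal supports on the parties $B$, and equal $\ket0$ on each party of $[N]\setminus B$. Hence
\[
\Big\|\sum_{i\in B}\varphi_i\Big\|_{\{L\}\cup B}^{2q}=\Phi(B).
\]
The vector $\varphi':=\varphi_0+\sum_{i\notin B}\varphi_i$ equals $\ket0$ on each party of $B$, and it is the image of $\psi$ under a projection acting on $[N]$. So $\|\varphi'\|_{\{L\}\cup B}=\|\varphi'\|_{\{L\}}\le\|\psi\|_{\{L\}}$. The triangle inequality gives
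\[
\big|f(B)^{1/(2q)}-\Phi(B)^{1/(2q)}\big|\le f(\emptyset)^{1/(2q)}+\|\chi\| .
\]
Consequently, for each rational $\varepsilon>0$ there is a computable $C_\varepsilon$ with
\[
|f(B)-\Phi(B)|\le\varepsilon W+C_\varepsilon[f(\emptyset)+\Gamma].
\]
Choose $\varepsilon$ with $\varepsilon\sum|c_B|\le1$, and $\kappa\ge C_\varepsilon\sum|c_B|$. Then $\cL\ge\Lambda-W$, which is nonnegative if $\mathcal M$ does not halt.

If $\mathcal M$ halts, take $d\times d$ matrices $\rho_i$ with $\Lambda<0$. For $r\ge1$ and $\theta>0$, let $\psi:=\varphi_0+\sqrt\theta\sum_i\varphi_i$, where
\[
\varphi_0:=\frac1{\sqrt r}\sum_{\mu=1}^r\ket{0,\mu}_L\ket{0,\mu}_R,\qquad
\varphi_i:=\frac1{\sqrt r}\sum_{u=1}^d\sum_{\mu=1}^r\ket{i,u,\mu}_L\otimes\big(\rho_i^{1/2}\ket u\big)_R\otimes\ket\mu_i .
\]
Distinct labels are orthonormal, and parties not displayed are in the state $\ket0$. Across the cut $\{L\}\cup B$, the vector $\varphi_0$ and the $\varphi_i$ with $i\notin B$ contain a maximally entangled factor of rank $r$. Thus $f(B)\to\theta^q\Phi(B)$ as $r\to\infty$; in particular, $f(\emptyset)\to0$.

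For $A\subseteq[N]$, the marginal $\psi_A$ has one eigenvalue $1+\theta\sum_{i\notin A}\Tr\rho_i$ and, for each $i\in A$, $r$ eigenvalues $\theta\Tr\rho_i/r$. So $F(A)\to(1+\theta\sum_{i\notin A}\Tr\rho_i)^q$. The limit of $\Gamma$ is a sum of second differences of a smooth function, and is $O(\theta^2)$. Therefore $\cL\to\theta^q\Lambda+O(\theta^2)$, which is negative for small $\theta$.
\end{IEEEproof}

\section{The Case $q=2$}\label{sec:two}
For $q=2$, the two terms in the last estimate have the same order. We therefore charge for third-order differences instead of mutual entropies. These do not exclude double excitations, which then contribute terms that cannot be made small. We arrange that all such terms have a favorable sign.

\subsection{Quartic Expressions with Nonnegative Coefficients}
For a block matrix $M=(M_{ab})$, define
\[
t(a,a';b,b'):=\operatorname{Re}\Tr\big(M_{ab}M_{a'b}^*M_{a'b'}M_{ab'}^*\big).
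\]
The sum of these numbers over all $a,a',b,b'$ is $\|M\|_4^4$. Each is the real inner product of $M_{ab}M_{a'b}^*$ with $M_{ab'}M_{a'b'}^*$, and also that of $M_{ab}^*M_{ab'}$ with $M_{a'b}^*M_{a'b'}$. So $t$ is symmetric in $a,a'$ and in $b,b'$, it is nonnegative if $a=a'$ or $b=b'$, and
\begin{equation}\label{eq:cs}
2|t(a,a';b,b')|\le t(a,a';b,b)+t(a,a';b',b').
\end{equation}
The same bound holds with rows and columns exchanged. H\"older's inequality gives
\begin{equation}\label{eq:hol}
4|t(a,a';b,b')|\le\|M_{ab}\|_4^4+\|M_{a'b}\|_4^4+\|M_{a'b'}\|_4^4+\|M_{ab'}\|_4^4 .
\end{equation}

\begin{proposition}\label{pr:quartic}
From $\mathcal M$ one can compute finite sets $\mathcal U,\mathcal V$ and rationals $y_{aa'bb'}\ge0$ such that, for block matrices indexed by $\mathcal U\times\mathcal V$, the expression $Y(M):=\sum y_{aa'bb'}\,t(a,a';b,b')$ has these properties. If $\mathcal M$ does not halt, then $Y(M)\ge0$ for all $M$. If $\mathcal M$ halts, then $Y(M)\le-1$ for some $M$ with square blocks satisfying $\|M_{ab}\|_4\le1$.
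\end{proposition}
\begin{IEEEproof}
Expand the $\Lambda$ of Proposition~\ref{pr:mix} as $\sum_{b,b'}c_{bb'}\Tr\rho_b\rho_{b'}$. By (iii), $c_{bb}\ge0$. Let $\mathcal V:=[N]$, and let $\mathcal U$ consist of a symbol $0$ and the ordered pairs $(b,b')$ with $c_{bb'}<0$. Set
\[
Y:=\sum_{c_{bb'}\ge0}c_{bb'}\,t(0,0;b,b')+\sum_{a=(b,b')}|c_{bb'}|\,\big[2t(0,a;b,b')+t(a,a;b,b')\big].
\]
With $\rho_b:=M_{0b}M_{0b}^*$ we have $t(0,0;b,b')=\Tr\rho_b\rho_{b'}$. Completing the square gives
\[
Y=\Lambda+\sum_{a=(b,b')}|c_{bb'}|\,\big\|M_{0b}^*M_{0b'}+M_{ab}^*M_{ab'}\big\|_2^2 ,
\]
which proves the first claim. For the second, take the matrices in (ii), scaled so that $W=1$. Put $\rho_b^{1/2}$ in every block of column $b$, and then change the sign of the block $M_{ab'}$ for each $a=(b,b')$. All the squares vanish.
\end{IEEEproof}

\subsection{Construction of the Form}
Let $m\ge3$ be an integer, to be chosen later. The parties are $L$, $R$, and the elements of the disjoint sets $I:=\mathcal U\times[m]$ and $J:=\mathcal V\times[m]$. Write $I_a:=\{a\}\times[m]$ and $J_b:=\{b\}\times[m]$. For $B\subseteq I$ and $C\subseteq J$, let
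\[
f(B,C):=F\big(\{L\}\cup B\cup(J\setminus C)\big)=F\big(\{R\}\cup C\cup(I\setminus B)\big).
\]
The roles of $I$ and $J$ are thus symmetric. A hat denotes the M\"obius transform,
\[
\hat f(B,C):=\sum_{B'\subseteq B,\;C'\subseteq C}(-1)^{|B\setminus B'|+|C\setminus C'|}f(B',C'),
\]
and we abbreviate $\{i\}$ to $i$ and $\{i,k\}$ to $ik$.

Let $\sw_v$ exchange the two copies of party $v$ in $\psi\otimes\psi$, and let $\sw_A:=\prod_{v\in A}\sw_v$. Then $F(A)=\langle\psi\otimes\psi,\sw_A\,\psi\otimes\psi\rangle$. For a set $T$ of three parties, put
\[
\Gamma(T):=\sum_{S\subseteq T}(-1)^{|S|}F(S)=\Big\langle\psi\otimes\psi,\prod_{v\in T}(1-\sw_v)\,\psi\otimes\psi\Big\rangle\ge0 .
\]
This is a shadow inequality \cite{Rains}. The unitary $\sw_A$ commutes with the positive operator $\prod_{v\in T}(1-\sw_v)$, so for $A$ disjoint from $T$,
\begin{equation}\label{eq:third}
\Big|\sum_{S\subseteq T}(-1)^{|S|}F(A\cup S)\Big|\le\Gamma(T).
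\end{equation}

We use the following forms:
\begin{itemize}
\item $Z$ is the sum of $\Gamma(T)$ over all triples $T\subseteq I$ and $T\subseteq J$, plus $\sum_Bf(B,\emptyset)+\sum_Cf(\emptyset,C)$;
\item $\Omega$ is the sum, over $u,v\in\{1,2,3\}$, of the average of $f(B,C)$ over $|B|=u$ and $|C|=v$;
\item $G_{aa'bb'}$ is the average of $\hat f(ik,jl)$ over $i\in I_a$, $k\in I_{a'}$, $j\in J_b$, $l\in J_{b'}$ with $i\ne k$ and $j\ne l$.
\end{itemize}
Finally, set $\Theta:=\Omega+m^3Z\ge0$ and
\begin{equation}\label{eq:form}
\cL:=\sum y_{aa'bb'}\,G_{aa'bb'}+\Theta/50 .
\end{equation}

\subsection{Properties of the Form}
\begin{proposition}\label{pr:halt}
If $\mathcal M$ halts, then \eqref{eq:form} takes a negative value, for every $m\ge3$.
\end{proposition}
\begin{IEEEproof}
Take $M$ from Proposition~\ref{pr:quartic}, and put $M_{ij}:=M_{ab}$ for $i\in I_a$, $j\in J_b$. Let $\psi:=\sum_{i\in I,j\in J}\varphi_{ij}$, where
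\[
\varphi_{ij}:=\frac1r\sum_{u,v}\sum_{\mu,\nu=1}^rM_{ij}(u,v)\,\ket{i,u,\mu}_L\ket{j,v,\nu}_R\ket\mu_i\ket\nu_j ,
\]
and the remaining parties are in the state $\ket0$. In each term of $\psi\otimes\psi$, any triple in $I$ or in $J$ contains a party that is in the state $\ket0$ in both copies. Hence $\Gamma(T)=0$ for all these triples.

Consider the cut defining $f(B,C)$.A vector $\varphi_{ij}$ with $i\notin B$ or $j\notin C$ has a maximally entangled factor of rank $r$ across it. The sum of the other $\varphi_{ij}$ is isometric to the block matrix $(M_{ij})_{i\in B,j\in C}$. As $r\to\infty$, therefore,
\[
f(B,C)\to\sum_{i,k\in B}\;\sum_{j,l\in C}t(i,k;j,l)\le|B|^2|C|^2 .
\]
In the limit, $Z=0$, $\Omega\le196$, and $G_{aa'bb'}=4t(a,a';b,b')$. So $\cL$ tends to at most $-4+196/50<0$.
\end{IEEEproof}

\begin{proposition}\label{pr:nohalt}
One can compute $m$ from $\mathcal M$ such that \eqref{eq:form} is nonnegative if $\mathcal M$ does not halt.
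\end{proposition}
\begin{IEEEproof}
Let $\psi$ be a unit vector, with local bases and projections $Q_v$ as in Section~\ref{sec:mix}. Constants in $O(\cdot)$ are computable from $\mathcal U,\mathcal V,y$, and do not depend on $m$, $\psi$ or the dimensions. The symbol $\E$ denotes the average over distinct $i,k,k'\in I$ and distinct $j,l,l'\in J$. Under $\E$, sets of indices are specified by their letters, as in $ik$.

\emph{Step 1: a block matrix.} For $\alpha\subseteq I$ and $\beta\subseteq J$, define a matrix $M_{\alpha\beta}$ with rows $(x_L,x_J,x'_\alpha)$ and columns $(x_R,x_I,x'_\beta)$. Unprimed indices range over all basis labels, and primed ones over nonzero labels. An entry is zero unless $x_v=0$ for all $v\in\alpha\cup\beta$. In that case, it is the coefficient of $\psi$ at the configuration obtained from $x$ by replacing these zeros with the $x'_v$. The row space depends only on $\alpha$ and the column space only on $\beta$, so $t(\alpha,\alpha';\beta,\beta')$ is defined.

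For $k\in I$, let $Q_k$ act on the column index $x_k$; for $l\in J$, let $Q_l$ act on the row index $x_l$. Put $P_A:=\prod_{v\in A}(1-Q_v)$. Write $\psi$ as a matrix across the cut of $f(B,C)$. Group its rows by the set $\alpha$ of excited parties in $B$, and its columns by the set $\beta$ of excited parties in $C$. Up to zero rows and columns, the blocks are $P_CM_{\alpha\beta}P_B$. Thus
\begin{equation}\label{eq:block}
f(B,C)=\big\|(P_CM_{\alpha\beta}P_B)_{\alpha\subseteq B,\,\beta\subseteq C}\big\|_4^4,\qquad
\|M_{\alpha\beta}\|_4^4\le f(\alpha,\beta),
\end{equation}
where the second statement uses $M_{\alpha\beta}=P_\beta M_{\alpha\beta}P_\alpha$.

\emph{Step 2: few parties are excited.} We show that
\begin{equation}\label{eq:few}
\sum_{k\in I\setminus\alpha}\|M_{\alpha\beta}Q_k\|_4^4=O\big(f(\alpha,\beta)+m^3Z\big).
\end{equation}
The operators $(1-\sw_k)/2$ are commuting projections, and $n\le2+\binom n3$ for all integers $n\ge0$. Hence
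\[
\sum_k\frac{1-\sw_k}2\le2+\frac18\sum_{|T|=3}\prod_{v\in T}(1-\sw_v),
\]
with $k\in I\setminus\alpha$ and $T\subseteq I\setminus\alpha$. Take the partial expectation in the state $\psi$ of the second copy. This turns $\sw_k$ into the marginal $\psi_k$, and $1-\psi_k\ge Q_k/2$. We obtain $\sum_kQ_k\le8+H$, where $H\ge0$ acts on $I\setminus\alpha$ and
\[
\langle\psi,H\psi\rangle=\sum_T\Gamma(T)=:\zeta .
\]
Note that $\zeta\le Z$ and $\zeta=O(m^3)$.

Write $M=M_{\alpha\beta}$. Then $\Tr(MH^{\mathsf T}M^*)=\langle\psi,H\prod_{v\in\alpha\cup\beta}Q_v\,\psi\rangle\le\zeta$. Inner products of positive semidefinite matrices are nonnegative, so
\[
\sum_k\|MQ_k\|_4^4\le\Big\|\sum_kMQ_kM^*\Big\|_2^2\le\big\|8MM^*+MH^{\mathsf T}M^*\big\|_2^2\le\big(8\|M\|_4^2+\zeta\big)^2 .
\]
This proves \eqref{eq:few}. By symmetry, the same bound holds for $\sum_{l\in J\setminus\beta}\|Q_lM_{\alpha\beta}\|_4^4$.

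\emph{Step 3: removing the projections.} Define
\[
g(B,C):=\big\|(M_{\alpha\beta})_{\emptyset\ne\alpha\subseteq B,\ \emptyset\ne\beta\subseteq C}\big\|_4^4 .
\]
For $B\subseteq\{i,k,k'\}$ and $C\subseteq\{j,l,l'\}$, compare this block matrix with the one in \eqref{eq:block}. A block with $\alpha$ or $\beta$ empty satisfies $\|M_{\alpha\beta}\|_4^4\le Z\le\Theta/m^3$. For any other block,
\[
\|M_{\alpha\beta}-P_CM_{\alpha\beta}P_B\|_4\le\sum_{v\in B\setminus\alpha}\|M_{\alpha\beta}Q_v\|_4+\sum_{v\in C\setminus\beta}\|Q_vM_{\alpha\beta}\|_4 .
\]
Given $\alpha$ and $\beta$, each such $v$ is uniform in $I\setminus\alpha$ or $J\setminus\beta$. By \eqref{eq:few}, the $4$-norm of the difference of the two matrices has fourth moment $O(\Theta/m)$. The $4$-norm of each matrix has fourth moment $O(\Theta)$. H\"older's inequality gives
\begin{equation}\label{eq:fg}
\E\,|f(B,C)-g(B,C)|=O(m^{-1/4}\Theta).
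\end{equation}
From now on, the sets $\alpha,\alpha',\beta,\beta'$ are nonempty.

\emph{Step 4: mixed terms are small.} We have
\[
g(B,C)=\sum_{\alpha,\alpha'\subseteq B}\Big\|\sum_{\beta\subseteq C}M_{\alpha\beta}M_{\alpha'\beta}^*\Big\|_2^2 .
\]
For fixed $C$, the M\"obius transform in $B$ alone, at $T=\{i,k,k'\}$, retains exactly the terms with $\alpha\cup\alpha'=T$. All of them are nonnegative. The corresponding transform of $f$ is at most $Z$, by \eqref{eq:third}. Together with \eqref{eq:fg}, this gives
\[
\E\,\Big\|\sum_{\beta\subseteq C}M_{ik,\beta}M_{ik',\beta}^*\Big\|_2^2=O(m^{-1/4}\Theta).
\]
Apply this to $C=j$, $C=l$ and $C=jl$, and use the triangle inequality. For each $\beta\subseteq jl$ we get
\[
\E\,t(ik,ik';\beta,\beta)=O(m^{-1/4}\Theta).
\]

Let $\tau_\alpha:=M_{\alpha\beta}^*M_{\alpha\beta}$, so that $t(\alpha,\alpha';\beta,\beta)=\Tr\tau_\alpha\tau_{\alpha'}$. Let $\bar\tau_i$ be the average of $\tau_{ik}$ over $k\ne i$. Separating the diagonal terms,
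\[
\E\|\bar\tau_i\|_2^2\le\E\Tr\tau_{ik}\tau_{ik'}+\frac{\E f(ik,\beta)}{|I|-1}=O(m^{-1/4}\Theta).
\]
Since $\E\|\tau_i\|_2^2\le\Theta$, the Cauchy-Schwarz inequality yields
\[
\E\,t(i,ik;\beta,\beta)=\E\Tr\tau_i\bar\tau_i=O(m^{-1/8}\Theta).
\]
By \eqref{eq:cs}, and by the symmetry between $I$ and $J$,
\begin{equation}\label{eq:mixed}
\E\,|t(i,ik;\beta,\beta')|+\E\,|t(\alpha,\alpha';j,jl)|=O(m^{-1/8}\Theta)
\end{equation}
for all $\alpha,\alpha'\subseteq ik$ and $\beta,\beta'\subseteq jl$.

\emph{Step 5: conclusion.} M\"obius inversion gives
\[
\hat g(ik,jl)=\sum_{\alpha\cup\alpha'=ik}\ \sum_{\beta\cup\beta'=jl}t(\alpha,\alpha';\beta,\beta').
\]
The terms with $|\alpha|\ne|\alpha'|$ or $|\beta|\ne|\beta'|$ are controlled by \eqref{eq:mixed}. Among the others, those with $\alpha=\alpha'=ik$ or $\beta=\beta'=jl$ are nonnegative. Four terms remain, each equal to $t(i,k;j,l)$.

The event $i\in I_a$, $k\in I_{a'}$, $j\in J_b$, $l\in J_{b'}$ has probability bounded below independently of $m$. So \eqref{eq:fg} and \eqref{eq:mixed} persist after conditioning on it. We may also allow $i=k$ and $j=l$ in the conditional average of $t(i,k;j,l)$. These tuples form a fraction $O(1/m)$, and on them each of the four pairs of a row and a column index is still uniformly distributed. By \eqref{eq:hol} and \eqref{eq:block}, the average changes by $O(\Theta/m)$. Therefore
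\[
G_{aa'bb'}\ge\frac4{m^4}\sum_{i\in I_a,\,k\in I_{a'}}\ \sum_{j\in J_b,\,l\in J_{b'}}t(i,k;j,l)-O(m^{-1/8}\Theta).
\]
The sum is $t(a,a';b,b')$ for the block matrix $\widetilde M$ with blocks $\widetilde M_{ab}:=(M_{ij})_{i\in I_a,j\in J_b}$. Because all $y_{aa'bb'}\ge0$, we can add these inequalities and obtain
\[
\cL\ge\frac4{m^4}\,Y(\widetilde M)+\Big(\frac1{50}-O(m^{-1/8})\Big)\Theta .
\]
Choose $m$ so that the last coefficient is nonnegative. If $\mathcal M$ does not halt, then $Y(\widetilde M)\ge0$, and so $\cL\ge0$.
\end{IEEEproof}

\section{Undecidability and Its Consequences}\label{sec:cons}
\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
Proposition~\ref{pr:less} for $q<2$, and Propositions~\ref{pr:halt} and~\ref{pr:nohalt} for $q=2$, give a form that is nonnegative exactly when $\mathcal M$ does not halt. Proposition~\ref{pr:hom} converts it into a linear $q$-inequality.

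By continuity, an invalid inequality is violated by a state whose entries have rational real and imaginary parts. Such states can be enumerated, and their entropies computed to any precision. Hence validity lies in $\Pi^0_1$, and the reduction shows that it is complete.
\end{IEEEproof}

\begin{corollary}
For computable $q\in(1,2]$, every sound proof system with finite, mechanically checkable proofs misses some valid linear $q$-inequality. In particular, no computably enumerable family of valid inequalities generates all of them by nonnegative rational combinations. If $q$ is also rational, no computable function of an invalid inequality bounds the dimension of its smallest counterexample.
\end{corollary}
\begin{IEEEproof}
A $\Pi^0_1$-complete set is not computably enumerable, which gives the first two claims. For rational $q$ and fixed dimensions, the existence of a counterexample is a first-order statement about the real field, and is decidable by Tarski's theorem. A computable bound would therefore decide validity.
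\end{IEEEproof}

The last corollary concerns the family of maps that contains the reduction map and its multipartite versions \cite{Hall}. For an operator $X$, let $X_A$ be its partial trace over the complement of $A$.

\begin{corollary}
Given $V$ and rationals $(c_A)_{A\subseteq V}$, it is undecidable whether the map $X\mapsto\sum_Ac_A\,X_A\otimes1_{V\setminus A}$ is positive for all local dimensions.
\end{corollary}
\begin{IEEEproof}
The map is positive exactly when $\mathsf W:=\sum_Ac_A\sw_A$ has nonnegative expectation on every $\psi\otimes\varphi$. Given a form $\cL=\sum c_AF(A)$ with $q=2$, let $\gamma:=\sum|c_A|$ and $\mathsf W':=\mathsf W+4\gamma(1-\sw_V)$. The expectation of $\mathsf W'$ on $\psi\otimes\psi$ is $\cL(\psi)$. So $\cL$ is nonnegative if the map of $\mathsf W'$ is always positive.

Conversely, let $\cL$ be nonnegative, and let $\psi,\varphi$ be unit vectors, with phases chosen so that $\langle\psi,\varphi\rangle\ge0$. Put $\chi:=(\psi+\varphi)/2$ and $h:=(\psi-\varphi)/2$. The symmetric and antisymmetric parts of $\psi\otimes\varphi$ are $\chi\otimes\chi-h\otimes h$ and $h\otimes\chi-\chi\otimes h$. Since $\mathsf W$ commutes with $\sw_V$ and has norm at most $\gamma$, its expectation is at least $\cL(\chi)-7\gamma\|h\|^2$. The expectation of $1-\sw_V$ is $1-\langle\psi,\varphi\rangle^2\ge2\|h\|^2$. Hence the map of $\mathsf W'$ is positive, and the claim follows from Section~\ref{sec:two}.
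\end{IEEEproof}

\section{Conclusion}\label{sec:end}
For computable $q\in(1,2]$, the linear laws of quantum Tsallis entropy cannot be listed by any algorithm, although at $q=2$ the classical laws reduce to a finite test. The reduction rests on stable forms of the extrema of Jensen-Tsallis differences and, at $q=2$, on a third-order difference.

The number of parties in the construction grows with the machine, and we do not know whether a fixed number suffices. The range $q>2$ is not covered. Our method would require a valid quantum inequality that controls excitations and vanishes to order greater than $q$ near product states.

\appendix[Quoted Results]
\begin{enumerate}
\item[(R1)] \emph{$\mathrm{MIP}^*=\mathrm{RE}$} \cite{MIP}. From a Turing machine $\mathcal M$ one can compute a two-player game with finite question and answer sets and the following properties. We regard the two players' question sets as disjoint. We call $(x,y,a,b)$ \emph{rejected} if the questions $(x,y)$ have positive probability and the answers $(a,b)$ lose.
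\begin{itemize}
\item If $\mathcal M$ does not halt, every finite-dimensional entangled strategy wins with probability at most $1/2$.
\item If $\mathcal M$ halts, there are projective measurements $(P_{xa})_a$, one for each question, on a common nonzero finite-dimensional space, with $P_{xa}P_{yb}=0$ whenever $(x,y,a,b)$ is rejected.
\end{itemize}
The second statement is the perfect projective and consistent strategy of \cite{MIP}, restricted to the support of its reduced state. See also \cite{BCV} for the formulation by synchronous strategies.

\item[(R2)] \emph{Ball, Carlen and Lieb} \cite{BCL}. For $1\le q\le2$ and all matrices $X,Y$,
\[
\Big(\frac{\|X+Y\|_q^q+\|X-Y\|_q^q}2\Big)^{2/q}\ge\|X\|_q^2+(q-1)\|Y\|_q^2 .
\]

\item[(R3)] \emph{Ando} \cite{Ando}. For $A,B\ge0$, $0<\theta\le1$ and $p\ge1$,
\[
\|A^\theta-B^\theta\|_p\le\big\||A-B|^\theta\big\|_p .
\]
\end{enumerate}

\begin{thebibliography}{99}
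\bibitem{HC} J. Havrda and F. Charv\'at, ``Quantification method of classification processes,'' \emph{Kybernetika}, vol.~3, 1967.
\bibitem{Dar} Z. Dar\'oczy, ``Generalized information functions,'' \emph{Inform. Control}, vol.~16, 1970.
\bibitem{Tsa} C. Tsallis, ``Possible generalization of Boltzmann-Gibbs statistics,'' \emph{J. Stat. Phys.}, vol.~52, 1988.
\bibitem{Fur} S. Furuichi, ``Information theoretical properties of Tsallis entropies,'' \emph{J. Math. Phys.}, vol.~47, 2006.
\bibitem{MAF} A. Martins, P. Aguiar, and M. Figueiredo, ``Nonextensive generalizations of the Jensen-Shannon divergence,'' arXiv:0804.1653, 2008.
\bibitem{JMLR} A. Martins, N. Smith, E. Xing, P. Aguiar, and M. Figueiredo, ``Nonextensive information theoretic kernels on measures,'' \emph{J. Mach. Learn. Res.}, vol.~10, 2009.
\bibitem{BH} J. Bri\"et and P. Harremo\"es, ``Properties of classical and quantum Jensen-Shannon divergence,'' \emph{Phys. Rev. A}, vol.~79, 2009.
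\bibitem{LMW} N. Linden, M. Mosonyi, and A. Winter, ``The structure of R\'enyi entropic inequalities,'' arXiv:1212.0248, 2012.
\bibitem{Aud} K. Audenaert, ``Subadditivity of $q$-entropies for $q>1$,'' \emph{J. Math. Phys.}, vol.~48, 2007.
\bibitem{PV} D. Petz and D. Virosztek, ``Some inequalities for quantum Tsallis entropy related to the strong subadditivity,'' arXiv:1403.7062, 2014.
\bibitem{Rains} E. Rains, ``Polynomial invariants of quantum codes,'' \emph{IEEE Trans. Inform. Theory}, vol.~46, 2000.
\bibitem{Hall} W. Hall, ``Multipartite reduction criteria for separability,'' \emph{Phys. Rev. A}, vol.~72, 2005.
\bibitem{AHK} P. Appel, M. Huber, and C. Kl\"ockl, ``Monogamy of correlations and entropy inequalities in the Bloch picture,'' arXiv:1710.02473, 2017.
\bibitem{Three} ``All the linear entropies of three quantum systems,'' arXiv:2612.17074, 2026.
\bibitem{Li} C. T. Li, ``Undecidability of network coding, conditional information inequalities, and conditional independence implication,'' \emph{IEEE Trans. Inform. Theory}, vol.~69, 2023.
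\bibitem{Bag1} ``Undecidability of bag query containment and unconditional linear information inequalities,'' arXiv:2612.24918, 2026.
\bibitem{Bag2} ``Diophantus strikes back: Undecidability of bag containment,'' arXiv:2612.33121, 2026.
\bibitem{DS} S. Debus and R. Schabert, ``Hilbert's 17th problem for symmetric functions: Undecidability and a counterexample,'' arXiv:2611.16690, 2026.
\bibitem{MIP} Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen, ``$\mathrm{MIP}^*=\mathrm{RE}$,'' arXiv:2001.04383, 2020.
\bibitem{LP} M. Laurent and T. Piovesan, ``Conic approach to quantum graph parameters using linear optimization over the completely positive semidefinite cone,'' \emph{SIAM J. Optim.}, vol.~25, 2015.
\bibitem{SV} J. Sikora and A. Varvitsiotis, ``Linear conic formulations for two-party correlations and values of nonlocal games,'' \emph{Math. Program.}, vol.~162, 2017.
\bibitem{BCV} L. Bowen, M. Chapman, and T. Vidick, ``The Aldous-Lyons conjecture II: Undecidability,'' arXiv:2501.00173, 2025.
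\bibitem{BCL} K. Ball, E. Carlen, and E. Lieb, ``Sharp uniform convexity and smoothness inequalities for trace norms,'' \emph{Invent. Math.}, vol.~115, 1994.
\bibitem{Ando} T. Ando, ``Comparison of norms $|||f(A)-f(B)|||$ and $|||f(|A-B|)|||$,'' \emph{Math. Z.}, vol.~197, 1988.
\end{thebibliography}
\end{document}
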